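# Lower Bounds and a Command Threshold for Incremental Practical Stabilization of Second-Order Systems with Safety Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental input-to-state practical stability (δ-ISpS) bounds the distance between trajectories up to a constant offset. Sangeerth, Sundarsingh, Dey and Jagtap obtain it for second-order systems using feedback linearization and a control barrier function filter. We ask how small the offset can be. Suppose that the nominal loop has exponentially stable rest states and that, near the edge of the workspace, the barrier decreases like a power $p\ge2$ of the speed. We prove that sufficiently large commands force every minimally invasive filter to have an offset of nearly the workspace diameter or more. This holds even with memory and an exact model.

On the unit ball, with an exact model and nominal poles $-\lambda_1\le-1/2$ and $-\lambda_2\le-2$, put $k=\lambda_1\lambda_2$. Command amplitude $k+\max\{32,11k^{2/3}\}$ then forces the offset to equal the trivial bound $2$. With one degree of freedom and a linear barrier gain of at least $\lambda_2$, their controller has no offset up to amplitude $k-16\lambda_1^2$, so the threshold is asymptotically sharp as $\lambda_2\to\infty$.

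## 1 Introduction

An incrementally stable system forgets its initial condition under every input [3]. Sangeerth et al. [1] combine this requirement with safety for second-order systems whose drift is learned by a Gaussian process (GP). They pass a feedback linearizing controller through a control barrier function (CBF) filter. Their estimate contains an offset, with one term due to the model error and one due to the filter. A subsequent paper [2] removes the offset when the input matrix has full row rank, replacing the filter by a change of coordinates. Second-order systems do not meet that rank condition. This leaves open whether, for them, the offset comes from the analysis or from filtering itself.

CBF filters can create undesired equilibria and limit cycles [4,5], and recent work describes their regions of attraction for planar linear systems with an affine constraint [6]. These results concern autonomous loops with a quadratic-program filter. For mechanical systems, energy-based barriers [7] appear benign, and a kinetic energy filter is known to add only damping [8]. However, good behavior under constant inputs need not persist under periodic ones [9], as is familiar for saturated loops [10]. We know of no earlier lower bound on the incremental offset that holds for all minimally invasive filters.

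We give such a bound and show when it is exact. Under Assumptions 3.1 and 3.2, large commands force an offset of nearly the workspace diameter or more (Theorem 4.1). For the unit ball and an exact model we locate the transition. Let $R$ be the command amplitude and $k=\lambda_1\lambda_2$. Then $R=k$ is the amplitude needed to request every safe rest position.

| Amplitude | Controllers | Optimal offset |
|---|---|---|
| $R\le k-16\lambda_1^2$ | that of [1], one degree of freedom, linear barrier gain $\ge\lambda_2$ | $0$ (Theorem 4.4) |
| $R>k$ | all safe ones that are nominal outside a thin enough boundary layer | positive (Theorem 4.5) |
| $R\ge k+\max\{32,11k^{2/3}\}$ | all minimally invasive filters | $2$ (Theorem 4.3) |

The main construction uses the low speed limit that a filter imposes near the edge of the workspace. There the filter must absorb strong pushes, but must pass braking commands. A fast alternation of the two holds one trajectory at the edge. A second trajectory, farther from the boundary, is never filtered and responds only to the average command.

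Modifying a nonlinearity by fast signals is the idea of dither and vibrational control [11,12]. The amplification in Theorem 4.5 is related to grazing in impact oscillators [13], and Theorem 4.4 uses the classical separation of characteristic roots by a constant [14].

**Notations:** $\|\cdot\|$ is the Euclidean norm and $B(a,r)$ is a closed ball. For $x=(x_1,x_2)\in\mathbb R^{2n}$, the row vectors $\nabla_1h$ and $\nabla_2h$ are the partial gradients of $h$. We write $v_+=\max\{v,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Differential relations hold almost everywhere.

## 2 The Optimal Offset in Incremental Practical Stability

Let $X=\{h\ge0\}\subset\mathbb R^{2n}$ be compact and $X^\circ=\{h>0\}$. A *command* is a piecewise continuous signal $\upsilon:[0,\infty)\to W\subset\mathbb R^n$.

**Definition 2.1 (Closed loop).** A closed loop assigns to each $a\in X^\circ$ and each command $\upsilon$ a locally absolutely continuous trajectory $x_{a\upsilon}$ on $[0,\infty)$, with $x_{a\upsilon}(0)=a$ and $\dot x_1=x_2$. Its restriction to $[0,t]$ depends only on $a$ and on $\upsilon|_{[0,t)}$.

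This allows discontinuous controllers and controllers with memory. By causality, we may construct a command piece by piece while observing one trajectory, and then apply the recorded signal to another.

**Definition 2.2 (δ-ISpS [1] and optimal offset).** A closed loop is δ-ISpS with offset $c$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$\|x_{a\upsilon}(t)-x_{a'\upsilon'}(t)\|\le\beta(\|a-a'\|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty)+c \tag{1}$$
for all $a,a'\in X^\circ$, all commands and all $t\ge0$. It is δ-ISS if (1) holds with $c=0$. The *optimal offset* $c^*$ is the infimum of the admissible $c\ge0$.

If trajectories stay in $X$, then trivially $c^*\le\operatorname{diam}X$. Taking equal commands in (1) gives
$$c^*\ge\limsup_{t\to\infty}\|x_{a\upsilon}(t)-x_{a'\upsilon}(t)\|. \tag{2}$$

## 3 System Description and Preliminaries

### 3.1 Second-Order Systems and Barrier Functions

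The plant is $\dot x_1=x_2$, $\dot x_2=f(x)+g(x)u$, with $g(x)$ invertible. We write the loop before filtering as
$$\dot x_1=x_2,\qquad \dot x_2=F(x)+\upsilon \tag{3}$$
and call it *nominal*. The *workspace* is $Q=\{q:h(q,0)\ge0\}$, assumed nonempty.

**Assumption 3.1.** $F$ is $C^1$, and the Jacobian of (3) is Hurwitz at $(q,0)$ for every $q\in Q$.

**Assumption 3.2.** The function $\alpha$ is locally Lipschitz and of extended class $\mathcal K$. The barrier $h$ is continuous, and is $C^1$ on an open set $\mathcal N\supset\partial Q\times\{0\}$. Its gradient is nonzero on $\partial Q\times\{0\}$. For some $p\ge2$ and $M\ge m>0$,
$$\|\nabla_2h(x)\|\le M\|x_2\|^{p-1},\qquad -\nabla_2h(x)\,x_2\ge m\|x_2\|^p\qquad(x\in\mathcal N).$$
Finally, $\|\nabla_1h\|\le G$ on $\mathcal N\cap X$.

Thus, near the edge of the workspace, rest is the safest velocity. Section 5 verifies this for the barrier used in [1] and for energy-based barriers. Since $\nabla_1h\ne0$ on $\partial Q\times\{0\}$, each point of $\partial Q$ is a limit of points $q$ with $h(q,0)>0$.

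### 3.2 Minimally Invasive Filters

For an acceleration $w$, put
$$\Psi(x,w)=\nabla_1h(x)\,x_2+\nabla_2h(x)\,w+\alpha(h(x)).$$

**Definition 3.3.** A closed loop is a *minimally invasive filter* with tolerance $\bar d\ge0$ if, whenever $x(t)\in\mathcal N\cap X^\circ$,

- **(F1)** $\Psi(x,\dot x_2)\ge-\bar d\,\|\nabla_2h(x)\|$;
- **(F2)** $\dot x_2=F(x)+\upsilon$ if $\Psi(x,F(x)+\upsilon)>\bar d\,\|\nabla_2h(x)\|$.

The filter enforces the barrier inequality and passes commands that already satisfy it, in both cases up to the tolerance. It may replace any other command by any input satisfying (F1).

Let $k=\lambda_1\lambda_2$, $k_2=\lambda_1+\lambda_2$ and $F_0(x)=-kx_1-k_2x_2$. With GP mean $\mu$, the controller of [1] is
$$u=g^{-1}\left[-\mu+F_0+\upsilon+\frac{\big(-\Psi(x,F_0+\upsilon)\big)_+}{\|\nabla_2h\|^2}\,\nabla_2h^\top\right]. \tag{4}$$
The correction is zero when its numerator vanishes. We read the term $-\lambda_1x_1$ in the function $\phi_0$ of [1] as $-\lambda_1x_2$, in agreement with the nominal controller there. If $\|f-\mu\|\le\bar d$, substitution shows that (4) satisfies (F1) and (F2) with $F=F_0+f-\mu$. An *exact model* means $F=F_0$ and $\bar d=0$. Assumption 3.1 holds in that case and for errors that are small in $C^1$.

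**Lemma 3.4.** *Let $y$ solve (3) on $[t_0,t_1]$ inside $\mathcal N\cap X^\circ$, with $\Psi(y,F(y)+\upsilon)-\bar d\|\nabla_2h(y)\|$ bounded below by a positive constant. Every filtered trajectory with the same command and $x(t_0)=y(t_0)$ equals $y$ on $[t_0,t_1]$.*

*Proof.* The strict inequality persists in a tube around $y$. Inside the tube, (F2) makes $x$ solve (3). By uniqueness, $x=y$ until it leaves the tube, so it never leaves. ∎

### 3.3 Holding a Trajectory at the Boundary

Put $\hat G=G+\bar dM$. Fix $\varepsilon\in(0,1]$, a point $q^*\in\partial Q$, and a point $\bar q$ with $(\bar q,0)\in\mathcal N\cap X^\circ$. Let $\upsilon^*=-F(q^*,0)$ and $\bar\upsilon=-F(\bar q,0)$. For $q$ with $h(q,0)>0$, define
$$s=\alpha(h(q,0)),\qquad U=\frac{s}{2\hat G},\qquad r=\frac{2ps}{m\varepsilon^pU^{p-1}}. \tag{5}$$
When $p=2$, the number $r=8\hat G/(m\varepsilon^2)$ depends on neither $q$ nor $\alpha$.

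**Proposition 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $\eta>0$. The following holds for all $q$ with $h(q,0)>0$ that are sufficiently close to $q^*$. Suppose that*
$$W\supset B(\upsilon^*,r+\eta)\ \cup\ B\big(\upsilon^*+(1+3\varepsilon)(\bar\upsilon-\upsilon^*),\ \varepsilon r+\eta\big). \tag{6}$$
*Then every minimally invasive filter with tolerance $\bar d$ admits a command under which the trajectories from $(q,0)$ and $(\bar q,0)$ stay in $X^\circ$, within $\eta$ of $(q^*,0)$ and $(\bar q,0)$ respectively, for all $t\ge0$.*

*Proof.* All $O(\cdot)$ terms refer to $q\to q^*$, so that $s\to0$. They are uniform in time and in the filter. Set
$$V=\varepsilon U,\qquad T=\frac{mV^p}{2ps},$$
and fix an integer $N>16pM/(m\varepsilon^{p+1})$. Then $rT=U=O(s)$, $T=O(s^{p-1})$, and $r$ is bounded away from zero.

Consider
$$\mathcal B=\{x:\|x_1-q\|\le2NVT,\ \|x_2\|\le U\}.$$
For small $s$, we have $U\le1$, $\mathcal B\subset\mathcal N$, and $h=h(q,0)+O(s^p)$ on $\mathcal B$. Since $\alpha$ is locally Lipschitz and $p\ge2$, it follows that $|\alpha(h)-s|\le s/4$ there. In particular, $\mathcal B\subset X^\circ$. Also $\hat G\|x_2\|\le s/2$ on $\mathcal B$, so
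$$\Psi(x,w)-\bar d\|\nabla_2h\|\ge s/4+\nabla_2h\,w\qquad(x\in\mathcal B). \tag{7}$$

The command consists of cycles that take the first trajectory from $(q,0)$ back to $(q,0)$. Each cycle has $N$ pushes, each followed by braking, and then one return.

*Push.* Starting at rest, apply a constant command, specified below, for time $T$. The function $E(x)=h(x_1,0)-h(x)$ satisfies $E\ge(m/p)\|x_2\|^p$ on $\mathcal B$. By (F1), as long as $x\in\mathcal B$,
$$\dot E\le\hat G\|x_2\|+\alpha(h)<2s.$$
Thus $\|x_2\|<V$ throughout the push, whatever its command, and the position moves by at most $VT$.

*Braking.* Let $v$ be the velocity after the push. Plan a motion with constant acceleration $w=-v/(\varepsilon T)$ for time $\varepsilon T$, and use the command $w-F(x(t))$ evaluated along it. We have $\|w\|\le r$. Since $w$ opposes the velocity, $\nabla_2h\,w\ge0$. By (7) and Lemma 3.4, the filter follows the plan. It ends at rest after moving at most $VT/2$.

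The $N$ pushes and brakings move the position by at most $\frac32NVT$. A first-exit argument therefore shows that they all take place in $\mathcal B$.

*Return.* Plan a straight motion back to $(q,0)$ lasting $2\varepsilon NT$. Accelerate uniformly during its first quarter, coast, and decelerate uniformly during its last quarter. The speed is at most $U$, and $\|w\|\le2r/(\varepsilon N)\le r$. Moreover,
$$|\nabla_2h\,w|\le MU^{p-1}\frac{2r}{\varepsilon N}=\frac{4pMs}{m\varepsilon^{p+1}N}<\frac s4.$$
The filter follows this plan too. The complete cycle lasts $(1+3\varepsilon)NT$.

*The average command.* Let $\upsilon_q=-F(q,0)$ and $\xi_0=0$. In cycle $j\ge1$, use the push command
$$\upsilon_q+(1+3\varepsilon)(\bar\upsilon-\upsilon_q)-\xi_{j-1}.$$
Define $NT\xi_j$ as the integral of $\upsilon-\upsilon_q$ over the braking and return phases of that cycle.

In these phases $\upsilon-\upsilon_q=w+O(s)$. The integral of $w$ has norm at most $V$ for each braking, and is zero for the return. Hence
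$$\|\xi_j\|\le V/T+O(s)=\varepsilon r+O(s).$$
By induction and (6), all commands lie in $W$ when $q$ is close enough to $q^*$.

The integral of $\upsilon-\bar\upsilon$ over cycle $j$ is exactly $NT(\xi_j-\xi_{j-1})$. These terms telescope, and $\|\upsilon-\bar\upsilon\|=O(r)$. Consequently,
$$I(t):=\int_0^t(\upsilon-\bar\upsilon)=O(rT)=O(s)\qquad\text{for all }t\ge0.$$

*The second trajectory.* Let $y$ solve (3) from $(\bar q,0)$ with this command, and put $z=(y_1,y_2-I)$. Then
$$\dot z_1=z_2+I,\qquad \dot z_2=F(z_1,z_2+I)+\bar\upsilon.$$
This is a uniformly $O(s)$ perturbation of a system with the exponentially stable equilibrium $z(0)=(\bar q,0)$. A quadratic Lyapunov function for its Jacobian gives $y(t)=(\bar q,0)+O(s)$ for all $t$. Since $s^{p-1}r=O(s)$,
$$\begin{aligned}\Psi(y,F(y)+\upsilon)-\bar d\|\nabla_2h(y)\|&\ge\alpha(h(y))-\hat G\|y_2\|-M\|y_2\|^{p-1}\|F(y)+\upsilon\|\\&\ge\alpha(h(\bar q,0))-O(s)>0.\end{aligned}$$
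By Lemma 3.4, $y$ is the filtered trajectory from $(\bar q,0)$. Both trajectories are within $\eta$ of the stated points when $q$ is close enough to $q^*$. ∎

## 4 Limits of Incremental Stability with Safety

We first give the general lower bound.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and fix $\bar d\ge0$.*

*(i) For every $\Delta<\operatorname{diam}Q$ there is $R_0$ such that every minimally invasive filter with tolerance $\bar d$ and $W\supset B(0,R_0)$ has $c^*\ge\Delta$.*

*(ii) If $p=2$, every such filter has $c^*\ge\operatorname{diam}Q$ when*
$$R_0=7\max_{q\in Q}\|F(q,0)\|+8\hat G/m+1.$$

*Proof.* Choose $q^*,q^{**}\in\partial Q$ at distance $\operatorname{diam}Q$. Take $\bar q$ near $q^{**}$ with $h(\bar q,0)>0$, and $\eta\le1$ such that $\|q^*-\bar q\|-2\eta\ge\Delta$. Apply Proposition 3.5 with $\varepsilon=1$, taking $B(0,R_0)$ to contain the two balls in (6). Then (2) gives (i).

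The centers of those balls are $\upsilon^*$ and $4\bar\upsilon-3\upsilon^*$. For $p=2$, their radii are at most $8\hat G/m+1$, independently of $\Delta$. This gives (ii). ∎

**Remark 4.2.** Suppose the filter is a static feedback, locally Lipschitz in $(x,\upsilon)$ on $(\mathcal N\cap X^\circ)\times W$, as (4) is for a smooth barrier and model. Then $\xi_{j-1}\mapsto\xi_j$ is a continuous self-map of a ball of radius $\varepsilon r+O(s)$. Taking $\xi_0$ to be a Brouwer fixed point makes the command periodic, with mean $\bar\upsilon$. A single periodic signal then supports both separated responses.

For the rest of this section we use the *unit-ball setting*:
$$h=1-\|x\|^2,\quad F=F_0,\quad \bar d=0,\quad W=B(0,R),\quad \lambda_1\ge\tfrac12,\quad\lambda_2\ge2.$$
These gains include all those allowed in [1]. Here $\mathcal N=\mathbb R^{2n}$ and $p=m=M=G=2$.

**Theorem 4.3.** *In the unit-ball setting, let $n\ge1$, let $\alpha$ be any locally Lipschitz extended class $\mathcal K$ function, and let $R=k+\varrho$ with $\varrho>8$. Every minimally invasive filter satisfies*
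$$c^*\ge\frac{2}{1+9/\sqrt\varrho}.$$
*If $\varrho\ge\max\{32,11k^{2/3}\}$, then $c^*=2=\operatorname{diam}X$.*

*Proof.* Take $r\in(8,\varrho)$ and $\varepsilon=\sqrt{8/r}$, in agreement with (5). For a unit vector $e$ and $\Delta\in(0,2)$, let $q^*=-e$ and $\bar q=(\Delta-1)e$. The centers in (6) are $-ke$ and $((1+3\varepsilon)\Delta-1)ke$. Thus (6) holds for small $\eta$ whenever
$$((1+3\varepsilon)\Delta-1)k+\varepsilon r<k+\varrho.$$
Proposition 3.5 and (2), followed by $\eta\downarrow0$ and $r\uparrow\varrho$, give
$$c^*\ge\min\left\{2,\ \frac{2+(\varrho-\sqrt{8\varrho})/k}{1+3\sqrt{8/\varrho}}\right\}.$$
This proves the first claim.

If $\varrho\ge32$, then $\varrho-\sqrt{8\varrho}\ge\varrho/2$. The fraction is then at least $2$ once $\varrho^{3/2}\ge12\sqrt8\,k$, which follows from $\varrho\ge11k^{2/3}$. Finally, (F1) keeps $X^\circ$ invariant, so $c^*\le2$. ∎

The next theorem shows that the leading term $k$ cannot be lowered. Its range includes amplitudes for which the filter remains active along trajectories.

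**Theorem 4.4.** *In the unit-ball setting, let $n=1$ and $\alpha(h)=\alpha_0h$. The controller (4) renders the system δ-ISS on $X^\circ$ if*
$$0\le R\le k\left(1-\frac{16\lambda_1}{\min\{\lambda_2,\alpha_0\}}\right).$$
*For $\alpha_0\ge\lambda_2$, the upper limit is $k-16\lambda_1^2$.*

*Proof.* Write $x=(q,v)$ and set
$$\theta=\frac Rk,\qquad \rho=\frac{1+\theta}2,\qquad \sigma=\frac1{1-\rho^2}\le\frac4{3(1-\theta)}.$$
The hypothesis gives
$$\min\{\lambda_2,\alpha_0\}\ge12\lambda_1\sigma,\qquad k(1-\theta)\ge16\lambda_1^2\ge4. \tag{8}$$
With $w_0=\upsilon-kq-k_2v$ and $w_1=-q+\alpha_0h/(2v)$, the closed loop is
$$\dot q=v,\qquad \dot v=\begin{cases}\min\{w_0,w_1\},&v>0,\\ w_0,&v=0,\\ \max\{w_0,w_1\},&v<0.\end{cases} \tag{9}$$
This field is bounded on $X\times W$. It is locally Lipschitz there except at $x=(\pm1,0)$. Since $\dot h\ge-\alpha_0h$, solutions from $X^\circ$ remain in $X^\circ$.

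*Step 1: all trajectories enter $\{|q|\le\rho\}$ in uniform time.* Let $z=q+v_+/\lambda_2$. For $v>0$, the inequality $\dot v\le w_0$ gives $\dot z\le\lambda_1(\theta-z)$. For $v\le0$, we have $\dot z=v$. Hence $\{z\le\rho\}$ is invariant.

If $z>\rho$ and $v\le0$, then $q>\rho$, and (8)–(9) give $\dot v\le-\rho+k_2|v|$. For a small fixed $\epsilon>0$, the bounded function $z+\epsilon v$ therefore decreases at a uniform positive rate on $\{z>\rho\}$. Apply the same argument to $(-q,-v)$. There is then $T_0$ such that $|q(t)|\le\rho$ for $t\ge T_0$, for all trajectories.

*Step 2: contraction in angular coordinates.* For $t\ge T_0$, put $q=\sin\vartheta$ with $|\vartheta|<\pi/2$, and $\omega=\dot\vartheta$. Then $h=(1-\omega^2)\cos^2\vartheta$.

Every time interval of length $2\pi$ contains an instant with $|\omega|\le1/2$, because $\vartheta$ ranges over an interval shorter than $\pi$. At that instant $h\ge3/(4\sigma)$. Thus, for $t\ge T_1:=T_0+2\pi$,
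$$1-\omega^2\ge h\ge h_0:=\frac3{4\sigma}e^{-2\pi\alpha_0}.$$
All trajectories then lie in the rectangle $\mathcal R=\{|\vartheta|\le\arcsin\rho,\ 1-\omega^2\ge h_0\}$.

There, (9) becomes $\dot\omega=\Phi(\vartheta,\omega,\upsilon)$, where $\Phi$ is a Lipschitz selection of
$$\Phi_0=\frac{\upsilon-k\sin\vartheta}{\cos\vartheta}-k_2\omega+\omega^2\tan\vartheta,\qquad \Phi_1=(1-\omega^2)\left(\frac{\alpha_0}{2\omega}-\tan\vartheta\right).$$
The second function is selected only when $|\omega|$ is bounded away from zero. For $P_i=-\partial_\vartheta\Phi_i$ and $D_i=-\partial_\omega\Phi_i$, we compute
$$\begin{aligned}P_0&=(k-\upsilon\sin\vartheta-\omega^2)\sec^2\vartheta,& D_0&=k_2-2\omega\tan\vartheta,\\ P_1&=(1-\omega^2)\sec^2\vartheta,& D_1&=\tfrac{\alpha_0}2(1+\omega^{-2})-2\omega\tan\vartheta.\end{aligned}$$
Using (8) and $2|\tan\vartheta|\le\sec^2\vartheta\le\sigma$, we obtain
$$h_0\le P_0\le2k\sigma,\quad D_0\ge\lambda_2-\sigma,\qquad h_0\le P_1\le\sigma,\quad D_1\ge\alpha_0-\sigma.$$
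Put $K=4\lambda_1\sigma$. By (8) and $\lambda_1\ge1/2$, each selected pair satisfies, for some finite $\bar D$,
$$P\ge h_0,\qquad K+P/K\le D\le\bar D. \tag{10}$$

Let $\tilde\vartheta$ be the difference of two solutions. Integrate the derivative of $\Phi$ along the segment joining them in $\mathcal R$. Since (10) is convex in $(P,D)$,
$$\ddot{\tilde\vartheta}=-P(t)\tilde\vartheta-D(t)\dot{\tilde\vartheta}+w,\qquad |w|\le\sqrt\sigma\,|\upsilon-\upsilon'|,$$
with (10) holding at each time. For $\zeta=\tilde\vartheta+\dot{\tilde\vartheta}/K$, this reads
$$\dot{\tilde\vartheta}=K(\zeta-\tilde\vartheta),\qquad \dot\zeta=-\left(D-K-\frac PK\right)(\zeta-\tilde\vartheta)-\frac PK\zeta+\frac wK.$$

Take $\epsilon=h_0/(2K\bar D)$ and $\mathcal V=\max\{|\tilde\vartheta|/(1+\epsilon),|\zeta|\}$. Where the first term attains the maximum, $\dot{\mathcal V}\le-K\epsilon\mathcal V/(1+\epsilon)$. Where the second does,
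$$\dot{\mathcal V}\le(\bar D\epsilon-h_0/K)\mathcal V+|w|/K=-\frac{h_0}{2K}\mathcal V+|w|/K.$$
The coordinate change is bi-Lipschitz on $\mathcal R$. Hence, for some $C\ge1$ and $\kappa>0$, and all $t\ge T_1$,
$$\|x(t)-x'(t)\|\le Ce^{-\kappa(t-T_1)}\|x(T_1)-x'(T_1)\|+C\|\upsilon-\upsilon'\|_\infty. \tag{11}$$

*Step 3: uniform continuity on $[0,T_1]$.* Consider pairs of trajectories whose initial and command differences tend to zero. Since the field is bounded, a subsequence converges uniformly to a pair $x,x'$. We claim that $x=x'$. Otherwise, let $[0,t_0]$ be the maximal interval on which they agree.

If $x(t_0)\ne(\pm1,0)$, Gronwall's inequality for the approximating pairs extends the agreement, a contradiction. By symmetry it remains to consider $x(t_0)=(-1,0)$.

Near this point $w_0\ge2$ by (8). Thus $\dot v\ge-q\ge1/2$, and $\dot h=-2v(q+\dot v)\le0$ when $v\ge0$. Each limit therefore has $v>0$ and nonincreasing $h$ just after $t_0$. Since $h\ge0$ and $h(x(t_0))=0$, each limit satisfies $\dot q=\sqrt{1-q^2}>0$. Both have $q(t)=-\cos(t-t_0)$, again a contradiction.

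It follows that some $\chi\in\mathcal K_\infty$ satisfies
$$\sup_{[0,T_1]}\|x-x'\|\le\chi(\|a-a'\|+\|\upsilon-\upsilon'\|_\infty).$$
Together with (11) and $\chi(b+b')\le\chi(2b)+\chi(2b')$, this gives (1) with $c=0$. ∎

One might try to avoid the offset by abandoning the barrier inequality. Call a closed loop *$\epsilon$-transparent* if its trajectories stay in $X$ and obey (3) whenever $\|x\|<1-\epsilon$. Its behavior in the remaining layer is arbitrary.

**Theorem 4.5.** *In the unit-ball setting, let $n\ge1$ and $R>k$. There is $c_0>0$, depending only on $\lambda_1,\lambda_2,R$, such that every $\epsilon$-transparent closed loop with $\epsilon\le c_0^2$ has $c^*\ge c_0$.*

*Proof.* We may take $\epsilon=c_0^2\le1/4$. We steer one trajectory $x$ inside the nominal region and keep a second trajectory $y$ from converging to it.

*A maneuver.* A scalar motion $q(t)$ requires the command $\mathcal Lq=\ddot q+k_2\dot q+kq$. Let $b=(R-k)/2$. Since $k\ge1$, we have $|\mathcal Lq|\le R$ whenever $(q,\dot q)$ is near $(1,0)$ and $\ddot q\in[-2,b]$.

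Fix $\nu\in(0,1]$ with $k+k_2\nu+\nu^2\le R$, and fix a small $\varphi_1>0$. For $0<\varphi\le\varphi_1/2$, consider four stages.

1. Move from rest at $0$ to rest at $q_0=\cos\varphi+\frac14\sin^2\varphi<1$, using $q=q_0(1-\cos\nu t)/2$ for time $\pi/\nu$. Then wait.
2. Apply $\ddot q=-2$ for time $\frac12\sin\varphi$, reaching $(\cos\varphi,-\sin\varphi)$ at a time $t_1$.
3. Follow the unit circle at unit angular speed to $(\cos\varphi_1,-\sin\varphi_1)$.
4. Apply $\ddot q=b$ until rest, and return to the origin by reversing the profile in stage 1.

For small $\varphi_1$, all commands have size at most $R$. Let $\operatorname{dep}=1-\sqrt{q^2+\dot q^2}$. The state norm is at most $q_0$ in stage 1, increases in stage 2, and decreases during the braking in stage 4. The arrival at the circle and the departure from it are transversal. Thus
$$\operatorname{dep}\ge c_\varphi\min\{t_1-t,1\}\quad(t\le t_1),\qquad \operatorname{dep}\ge c_1\min\{\tau,1\}\quad\text{in stage 4},$$
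where $\tau$ is the time since stage 4 began. The constant $c_1\in(0,1]$ and the duration of stage 4 do not depend on $\varphi$.

For a unit vector $e$, the command $(1-2\epsilon)(\mathcal Lq)e$ produces the nominal trajectory $x=(1-2\epsilon)(qe,\dot qe)$. Its distance from the layer exceeds $\operatorname{dep}/2$. Therefore $z=y-x$ satisfies $\dot z=Az$ whenever $\|z\|\le\operatorname{dep}/2$, where $A$ is the matrix of (3).

*One round.* Suppose $x(0)=0$ and $\|z(0)\|=c_0$. A solution of $\dot z=Az$ whose position vanishes on an interval is zero. By compactness, there is $\kappa>0$, independent of $\varphi$ and $c_0$, such that
$$\|(e^{At_1}z(0))_1\|\ge\kappa c_0\quad\text{for some }t_1\in[\pi/\nu+1,\pi/\nu+2].$$
Perform the maneuver with this $t_1$, taking $e$ in the direction of that position vector. In the following estimates, $O(\cdot)$ may depend on $\varphi$.

Since $e^{At}z(0)=O(c_0)$, the difference follows the nominal equation until time $t_1-O(c_0)$. At that time $e^\top z_1\ge\kappa c_0-O(c_0^2)$. During the remaining $O(c_0)$ time units, $e^\top y_1=\cos\varphi+O(c_0)$. The constraint $\|y\|\le1$ then gives
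$$e^\top y_2\ge-\sin\varphi-O(c_0),\qquad\text{while}\qquad e^\top x_2=-\sin\varphi+O(c_0).$$
Only $O(c_0^2)$ of the position gap can be lost. For small $c_0$,
$$e^\top y_1(t_1)\ge\cos\varphi+\kappa c_0/2.$$

The angle $\psi=\arccos(e^\top y_1)$ consequently satisfies $\psi(t_1)\le\varphi-\ell$, where $\ell=\kappa c_0/(2\varphi)$. In particular, $\ell\le\varphi$. Safety gives $|e^\top y_2|\le\sqrt{1-(e^\top y_1)^2}$, so $\psi$ is $1$-Lipschitz in time. At the end of stage 3, therefore,
$$e^\top z_1\ge\cos(\varphi_1-\ell)-\cos\varphi_1\ge\ell\sin(\varphi_1/2)=:\ell'.$$

Both speeds are at most $1$. After another $\ell'/4$ time units we still have $\|z\|\ge\ell'/2$, and from then on $\operatorname{dep}/2\ge c_1\ell'/8$. Below this last value, $\|z\|$ decays at exponential rate at most $\|A\|$. The round thus ends with $x=0$ and
$$\|z\|\ge c_2c_0/\varphi,$$
where $c_2>0$ is independent of $\varphi$ and $c_0$. Choose first $\varphi\le c_2$, and then $c_0$ small. The round ends with $\|z\|\ge c_0$.

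*Iteration.* After each round, apply the zero command until $\|z\|=c_0$, and begin another. If this never happens, $\|z\|>c_0$ from then on. Otherwise there are infinitely many rounds, each lasting at least $\pi/\nu$. In either case (2) gives $c^*\ge c_0$. ∎

**Remark 4.6.** For $n=1$, fixed $\lambda_1$ and $\alpha_0\ge\lambda_2\to\infty$, the optimal offset of (4) passes from $0$ to $2$ within a window of width $O(k^{2/3})$ around $R=k$. Also, (4) is $\epsilon$-transparent once $\alpha_0$ is large enough. Theorem 4.5 therefore shows that, for each $R>k$, all sufficiently steep barrier gains fail to give δ-ISS.

## 5 Case Study: Two-Link Manipulator

We apply the results to the manipulator of [1], granting the controller an exact model. The barrier there is
$$h(x)=1-\|Sx\|_{20},\qquad S=\operatorname{diag}(2/\pi,2/\pi,5,5).$$
Near $\partial Q\times\{0\}$, with joint velocities $v_1,v_2$,
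$$\nabla_2h=-5^{20}\|Sx\|_{20}^{-19}\,(v_1^{19},v_2^{19}).$$
Assumption 3.2 holds with $p=20$ for any locally Lipschitz $\alpha$. Moreover,
$$\operatorname{diam}Q=2^{9/20}\pi>4.29,\qquad \operatorname{diam}X\le\sqrt{(\operatorname{diam}Q)^2+0.32}<4.33.$$
By Theorem 4.1, every minimally invasive filter that keeps $X$ invariant has
$$4.29\le c^*\le4.33$$
once the command ball is sufficiently large. No analysis can then improve on the trivial bound by one percent. We have not estimated the amplitude needed for $p=20$. The simulation in [1], which reports the bound $c=8.6$, uses commands of norm one, and our conclusion does not address that range.

An energy-based barrier [7] for this arm has the form $h=h_Q(x_1)-\frac12x_2^\top\mathcal M(x_1)x_2$, with inertia matrix $\mathcal M$. If $h_Q$ is $C^1$, $Q$ is compact and $\nabla h_Q\ne0$ on $\partial Q$, then Assumption 3.2 holds with $p=2$. Theorem 4.1(ii) gives $c^*\ge\operatorname{diam}Q$ at a finite amplitude independent of $\alpha$.

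Finally, consider a single joint with the unit-disc barrier. Use the gains $\lambda_1=1.5$ and $\lambda_2=503$ of [1], so that $k=754.5$, and take $\alpha_0\ge503$. The controller (4) is δ-ISS for $R\le718.5$. Its optimal offset is at least $1$ for $R\ge835.5$, and equals $2$ for $R\ge1667$.

## 6 Conclusion

Under Assumptions 3.1 and 3.2 and for large commands, an offset of the size of the workspace is unavoidable for minimally invasive filters, even with an exact model. On the unit ball, the δ-ISpS estimate becomes trivial at amplitude $k+O(k^{2/3})$, in every dimension. With one degree of freedom, an exact model and a linear barrier gain of at least $\lambda_2$, the controller of [1] is δ-ISS up to amplitude $k-16\lambda_1^2$. We have not extended this positive result to several degrees of freedom, where the offset may appear earlier, or to inexact models.
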